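# The Price of Sensitivity Reduction in Differentially Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent design principle for differentially private distributed optimization is to minimize the sensitivity of every message, so that it depends on a single gradient taken at a public point. We determine what this principle costs. Consider all algorithms that evaluate gradients at public points, combine at most $B$ of them in a message, and calibrate additive noise to sensitivity. For $n$ agents with $\mu$-regularized, $G$-Lipschitz convex losses in high dimension $p$, we prove that the optimal mean square error under $\epsilon$-differential privacy with adjacency bound $\delta$ is, up to logarithmic factors,
$$
\frac{1}{n\mu^2}\left(\frac{p\delta^2}{\epsilon^2}+\frac{G\delta}{\epsilon}\sqrt{\frac pB}\right).
$$
Minimal sensitivity, $B=1$, thus forces an error of order $1/\epsilon$ where $1/\epsilon^2$ is attainable. The lower bound allows exact gradients, adaptive updates and noise schedules, and infinitely many iterations. The matching algorithm feeds noisy partial sums of gradients into a chain of momentum variables.

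## I. Introduction

In distributed optimization, agents minimize the average of their private cost functions by exchanging messages that an eavesdropper can read. Differential Privacy (DP) is usually enforced by adding noise in proportion to the sensitivity of each message. The designer must therefore decide what a message should contain.

Huang, Mitra and Vaidya [2] perturb the states of distributed gradient descent. Gradient tracking is treated in [3]–[5], and momentum methods with optimized noise schedules in [6]. Xie, Liu and Chai [1] propose a general design principle: reduce the sensitivity. They use noisy states in the consensus step and in the gradient, and they transmit one variable. Given the past transcript, each message then depends on the private cost through a single gradient, and its sensitivity is only $\delta\alpha_k$ for stepsize $\alpha_k$. Smaller sensitivity is also pursued in [7].

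Another line of work releases sums of many gradients. Tree aggregation [8], [9] is applied to optimization in [10], and [11] shows an advantage of correlated over independent Gaussian noise for particular gradient methods. Such comparisons leave open whether a better update rule or noise schedule could do as well with one gradient per message.

The lower bounds known to us do not settle this question. Those in [12], [13] apply to all private algorithms in their models and cannot separate two designs. Those in [14] use an oracle with fresh randomness in every query. Those in [15] bound the running time of methods with private oracles under concentrated DP, where independent noise already gives optimal accuracy [12]. We need a bound on the error itself, for exact gradients and an unlimited number of iterations.

The contributions of this paper are as follows.

1) *A Lower Bound for Low-Sensitivity Algorithms.* Let $T=G\epsilon/(\delta\sqrt p)$. In high dimension, every algorithm that combines at most $B$ gradients per message has an error $\Omega(T/\sqrt B)$ times that of one private average (Theorem 1(b)). The case $B=1$ covers the design of [1] with any stepsizes, momentum, public auxiliary variables and adaptive noise scales.

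2) *A Matching Algorithm for Every $B$.* We attain this bound up to logarithmic factors on every connected network, and up to a constant when $B=1$ and $T\ge\ln n$ (Theorem 1(a)). Accuracy improves as the permitted sensitivity grows, until $B$ reaches about $T^2$.

3) *Smooth Hard Instances.* The hard costs are smooth and strongly convex, as assumed in [1]. Against the whole algorithm class, their condition number is exponential in $p$. When gradients are taken at the transmitted noisy states, as in [1], a condition number polynomial in $p$ and in the inverse noise scale suffices (Corollary 1).

Section II formulates the problem and states the main theorem. Section III presents the algorithm, and Sections IV and V prove its privacy and accuracy. Section VI proves the lower bounds, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathsf h$ is differential entropy. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

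## II. Problem Formulation

There are $n$ agents, and agent $i$ holds $f_i:\mathbb R^p\to\mathbb R$. They seek the minimizer $x^*$ of $f=\frac1n\sum_i f_i$.

**Assumption 1.** Each $f_i(x)=g_i(x)+\frac\mu2\|x\|^2$, where $g_i$ is convex and differentiable with $\|\nabla g_i\|\le G$. Each $f_i$ is $L$-smooth, where $L=\infty$ means that no smoothness bound is imposed.

**Assumption 2.** The network is connected and the agents share a public random seed. The eavesdropper sees the seed and all messages.

Relaying a message reveals nothing new. We therefore treat each message as available to all agents, and call the seed together with the past messages the *history*.

**Definition 1** (Adjacency [1], [3]). Two problems are adjacent if they differ only in one cost $f_i$, and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|_1\le\delta$.

**Definition 2** ($\epsilon$-DP). An algorithm is $\epsilon$-DP if the laws $P,P'$ of its transcript on any two adjacent problems satisfy $P\le e^\epsilon P'$.

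**Definition 3** (Algorithm of order $B$). Before message $k$, the history determines

- a speaker $i_k$ and query points $z_1,\dots,z_b$ with $b\le B$, which may repeat earlier points;
- a vector-valued map $\Psi_k$ and a sensitivity $\Delta_k$ such that
$$
\|\Psi_k(v)-\Psi_k(v')\|_q\le\frac{\Delta_k}{\delta}\max_{l\le b}\|v_l-v'_l\|_q,\qquad q=1,2;
$$
- the law of a fresh noise vector $\xi_k$, whose coordinates are independent and have $(1/\nu_k)$-Lipschitz log-densities.

The speaker publishes
$$
\Psi_k\big(\nabla f_{i_k}(z_1),\dots,\nabla f_{i_k}(z_b)\big)+\xi_k .
$$
For every agent $i$ and every transcript, we require
$$
\sum_{k:\,i_k=i}\Delta_k/\nu_k\le\epsilon. \tag{1}
$$
The output $\hat x$ is a measurable function of the transcript, which may be infinite.

**Remark 1** (Order and sensitivity). Condition (1) is the privacy accounting of [1], [2], and Laplace noise of scale $\nu_k$ is admissible. The maps $\Psi_k$ include weighted sums, coordinatewise clipping and coordinate selection.

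Rescaling a message changes $\Delta_k$ and $\nu_k$ together and has no effect. Sensitivity must therefore be measured against the weight given to a gradient. A sum of $b$ gradients with weights of magnitude at least $\alpha$ has $\Delta_k\ge b\delta\alpha$, with equality when all weights equal $\alpha$. So linear algorithms with $\Delta_k\le B\delta\alpha$ have order $B$. Our algorithms use equal weights, and Theorem 1 holds verbatim for this smaller class.

**Remark 2** (The design of [1]). The auxiliary variable in [1] is a function of the history. The algorithm of [1] thus has the form
$$
z_i(k+1)=\phi_{i,k}(\text{history})-\alpha_k\nabla f_i(z_i(k))+\xi_i(k+1), \tag{2}
$$
where $z_i(1)=x_i(0)+\xi_i(1)$ and $\xi_i(k)$ is Laplace with scale $\nu_k$. Every such recursion with $\sum_k\delta\alpha_k/\nu_{k+1}\le\epsilon$ has order one.

Let $\mathcal R_B$ be the infimum, over algorithms of order $B$, of the worst-case value of $\mathbb E\|\hat x-x^*\|^2$ under Assumption 1. Define
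$$
\mathcal R_{\rm avg}=\frac{p\delta^2}{n\mu^2\epsilon^2},\qquad T=\frac{G\epsilon}{\delta\sqrt p},\qquad \ell=\ln(enT).
$$
If the $g_i$ are linear, averaging one Laplace-perturbed gradient per agent gives error $2\mathcal R_{\rm avg}$. The number $T$ compares the gradient bound with the noise in such a release.

**Theorem 1.** Let $T\ge1$.

(a) For all $n,p,B$ and $L\ge\mu$,
$$
c\,\mathcal R_{\rm avg}\le\mathcal R_B\le C\,\mathcal R_{\rm avg}\Big(\ell^5+\ell^2\frac{T}{\sqrt B}\Big),
\qquad
\mathcal R_1\le C\,\mathcal R_{\rm avg}(T+\ln n).
$$

(b) If $B\le T^2$, $p\ge Cn^2T^2B\ell$ and $e^{11p}\le L/\mu\le\infty$, then
$$
\mathcal R_B\ge c\,\mathcal R_{\rm avg}\frac{T}{\sqrt B}.
$$

**Remark 3** (Learning from records). Suppose each $g_i$ is the mean of $D$ losses that are $G$-Lipschitz, and take $\delta=2G\sqrt p/D$ to protect one record. In the regime of part (b), every order-one algorithm has error $\Omega(G^2p/(n\mu^2D\epsilon))$. Larger orders attain $G^2p^2/(n\mu^2D^2\epsilon^2)$ up to logarithms. Minimal sensitivity thus turns a $1/D^2$ rate into a $1/D$ rate.

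*Normalization.* In the algorithm and all proofs, we measure gradients in units of $\delta/\epsilon$ and positions in units of $\delta/(\mu\epsilon)$. Then
$$
\mu=1,\qquad\delta=\epsilon,\qquad G=T\sqrt p,\qquad\mathcal R_{\rm avg}=p/n .
$$
Message $k$ spends the *share* $\lambda_k=\Delta_k/(\epsilon\nu_k)$, and each agent's shares sum to at most one. Write $V(x)=f(x)-f(x^*)$. Assumption 1 gives
$$
\|x^*\|\le G,\qquad V(0)\le G^2/2,\qquad \|x-x^*\|^2\le2V(x).
$$

## III. Algorithm Design

### A. Algorithm Design

Fix a large universal constant $C_1$. We describe the algorithm for
$$
C_1\ell\le B\le\lceil\max\{T^2,C_1\ell\}\rceil .
$$
Section V reduces the other cases to this one or to $B=1$. Set
$$
J=\Big\lfloor\log_2\frac{nB}8\Big\rfloor,\quad K=\Big\lceil\frac{T}{\ell^2\sqrt B}\Big\rceil,\quad N=K2^J,\quad\alpha=\frac{100\sqrt J}N,\quad\tau=\sqrt{2\ln N}.
$$
For $C_1$ large enough, $N\ge10^7$ and $\alpha\le1$. Also $J,\tau^2\le C\ell$.

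The algorithm keeps public momentum registers $y_0,\dots,y_J\in\mathbb R^p$ with masses $m_0=J$ and $m_1=\dots=m_J=1$. Put $w_j=m_j/(m_j+1)$.

The noise must have exponential tails for privacy and be nearly Gaussian for accuracy. Let $\mathcal H$ be the law with density proportional to
$$
\exp\big(-\tfrac12t^2+\tfrac12(|t|-\tau)_+^2\big),
$$
rescaled to have variance one.

**Lemma 1.** The log-density of $\mathcal H$ is $2\tau$-Lipschitz. If $\zeta$ is $\sqrt{\theta/n}$ times a sum of $n$ independent vectors with law $\mathcal H^{\otimes p}$, then $\zeta$ has mean zero, covariance $\theta I$, and $\mathsf h(\zeta)\ge\frac p2\ln(2\pi e\theta)-p/N$.

*Proof.* See Appendix A. ∎

At iteration $k$, one agent $I_k$ computes and stores a gradient $d_k$. For a set $\Lambda$ of iterations, the operation $\operatorname{Sum}(\Lambda,v)$ has every agent $i$ publish
$$
-\alpha\sum_{l\in\Lambda:\,I_l=i}d_l+\sqrt{v/n}\;\xi_i,\qquad \xi_i\sim\mathcal H^{\otimes p},
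$$
and returns the sum of these messages. Let $\Lambda_j(k)=\{k'+1,\dots,k\}$, where $k'$ is the largest multiple of $2^j$ smaller than $k$.

---

**Algorithm 1** (one epoch, with input $x_{\rm in}$ and noise level $\theta$)

From the seed, draw independently $x(0)\sim\mathcal N(x_{\rm in},e^{-2\ell}\theta I)$ and $y_j\sim\mathcal N(0,m_j\theta I)$. For $k=1,\dots,N$:

1. From the seed, draw a uniform agent $I_k$ and a uniform $t_k\in[0,1]$. Set
$$
z(k)=x(k-1)+t_k\alpha y_0/J,\qquad x(k)=x(k-1)+\alpha y_0/J .
$$
Agent $I_k$ stores $d_k=\nabla f_{I_k}(z(k))$.

2. For each $j\in\{0,\dots,J-1\}$ with $2^j\mid k$, in increasing order, put $Y=y_j+y_{j+1}$ and update
$$
y_j\leftarrow w_j\big(Y+\operatorname{Sum}(\Lambda_{j+1}(k),\theta/w_j)\big),\qquad y_{j+1}\leftarrow Y-y_j .
$$

3. If $2^J\mid k$, update $y_J\leftarrow y_J+\operatorname{Sum}(\Lambda_J(k),\theta)$.

Return $x_{\rm out}=\frac1N\sum_{k=0}^{N-1}x(k)$.

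---

The full algorithm starts at $0$ and runs $S=\lceil10\ell\rceil$ epochs, each starting from the previous output. Epoch $s$ uses
$$
\beta_s=\frac{0.95^{S-s}}{20},\qquad\theta_s=\frac{10^8\tau^2J^3}{n\beta_s^2}. \tag{3}
$$
All the $I_k$ are drawn in advance. Each epoch consists of $K$ consecutive blocks of $2^J$ iterations. If some agent is drawn more than $B$ times in one block, the algorithm *aborts*: it sends nothing and outputs $0$.

### B. Related Methods

The messages are dyadic partial sums, as in tree aggregation [8]–[10]. The usual analysis compares the perturbed iterate with an unperturbed one and pays $G$ times their distance. Here that distance is of order $\sqrt{p/n}$, so the resulting bound is no better than that of an order-one method.

Our analysis instead treats the noise as heat in a mechanical system. Step 2 acts as a collision that conserves momentum, as in Lowe's thermostat [17]. Averaging a Hamiltonian trajectory to reduce the objective is studied, without noise or privacy, in [18]. Taking the gradient at a random point of each step is a device from nonsmooth optimization; see [19]. Huber noise was proposed for DP in [20].

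## IV. Differential Privacy

**Theorem 2.** Every algorithm of order $B$ is $\epsilon$-DP. The algorithm of Section III has order $B$.

*Proof.* Fix two problems that are adjacent at agent $i$. Given the history, the other agents' messages have the same law in both. A message of agent $i$ has log-likelihood ratio at most $\Delta_k/\nu_k$. By (1), $P\le e^\epsilon P'$ on every finite prefix, and hence on the whole transcript.

For the second claim, the query points are public. Each set $\Lambda$ lies in one block, so a message contains $b\le B$ gradients of its sender. Since $v\ge\theta_s$ in every call, Lemma 1 bounds its share by $2\tau\alpha b\sqrt{n/\theta_s}$.

A gradient enters at most two messages for each $j<J$, and one in Step 3. An agent computes at most $KB\le16N/n$ gradients per epoch. Its shares in epoch $s$ therefore sum to at most
$$
3J\cdot\frac{16N}n\cdot2\tau\alpha\sqrt{\frac n{\theta_s}}
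=\frac{9600\,\tau J^{3/2}}{\sqrt{n\theta_s}}\le\beta_s .
$$
Finally, $\sum_s\beta_s\le1$. ∎

## V. Convergence

### A. Preliminary Analysis and Fundamental Lemmas

We study one epoch without the abort rule, with $x_{\rm in}$ fixed and $\theta\ge1/n$. The first lemma rewrites it in variables that no agent needs to compute.

**Lemma 2.** There are vectors $u_0,\dots,u_J$, initially equal to $y_0,\dots,y_J$, such that $u_0=y_0$ at the start of every iteration and Steps 1–3 act as follows:

1. $u_0\leftarrow u_0-\alpha d_k$.
2. The sum $u_j+u_{j+1}$ is unchanged, and $q_j=\sqrt{w_j}\,(u_j/m_j-u_{j+1})$ is replaced by $\zeta$.
3. $u_J\leftarrow u_J+\zeta$.

Each $\zeta$ is a fresh copy of the vector in Lemma 1.

*Proof.* Let $u_j=y_j-\alpha\sum_{l\in D_j}d_l$, where the sets $D_j$ are initially empty. Step 1 adds $k$ to $D_0$. Step 2 at level $j$ moves the contents of $D_j$ into $D_{j+1}$. Step 3 empties $D_J$.

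When level $j$ is executed, $D_0,\dots,D_{j-1}$ are empty. The sets $D_0,\dots,D_{j+1}$ were all emptied at the preceding multiple of $2^{j+1}$, and nothing has left $D_{j+1}$ since. Hence $D_j\cup D_{j+1}=\Lambda_{j+1}(k)$.

The update therefore preserves $u_j+u_{j+1}$ and sets $u_j$ to $w_j(u_j+u_{j+1})+\sqrt{w_j}\,\zeta$. Substitution gives $q_j=\zeta$. In Step 3, $D_J=\Lambda_J(k)$, which gives the third claim. Level $0$ is executed at every iteration, so $D_0$ is empty when the next one starts. ∎

Define the state $X=(x,u_0/\sqrt J,u_1,\dots,u_J)$ and its energy
$$
H=V(x)+\sum_{j=0}^J\frac{\|u_j\|^2}{2m_j}\ \ge\ \frac12\|X-(x^*,0)\|^2 .
$$
Let $v=u_0/J$. Every $z$ on the segment $[x,x+\alpha v]$ satisfies $\|z-x^*\|^2\le4H$, so
$$
\|\nabla f_i(z)\|^2\le(2G+\|z-x^*\|)^2\le8(G^2+H). \tag{4}
$$
Write $H(k)$ for the energy after iteration $k$, and put
$$
\bar H=\max_{0\le k\le N}\mathbb EH(k),\qquad\Gamma=p\theta(K+\ell)+G^2/N .
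$$
Noise is injected at every iteration. The next lemma shows that only the $K$ injections of Step 3 accumulate.

**Lemma 3.** $\bar H\le1.02\,V(x_{\rm in})+C\Gamma$.

*Proof.* See Appendix B. ∎

**Lemma 4.** $\mathbb EV(x_{\rm out})\le0.8\,V(x_{\rm in})+C\Gamma$.

*Proof.* Let $u=\sum_ju_j$ and $\Phi=\langle u,x-x^*\rangle$. The total mass is $2J$, so the Cauchy–Schwarz inequality gives $|\Phi|\le\sqrt{2J}\,H$. Step 2 preserves $\Phi$, and Step 3 preserves $\mathbb E\Phi$. Step 1 changes $\Phi$ by
$$
\alpha\langle u,v\rangle-\alpha\langle d_k,x+\alpha v-x^*\rangle .
$$
For the first term, Young's inequality gives
$$
\langle u,v\rangle\le\frac{3\|u_0\|^2}{2J}+\frac12\sum_{j\ge1}\|u_j\|^2\le3(H-V(x)).
$$
For the second, averaging over $I_k$ replaces $d_k$ by $\nabla f(z)$, where $z=x+t_k\alpha v$. By convexity and (4),
$$
\begin{aligned}
\langle\nabla f(z),x+\alpha v-x^*\rangle
&\ge V(z)+(1-t_k)\alpha\langle\nabla f(z),v\rangle\\
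&\ge V(x)+\alpha\langle\nabla f(x),v\rangle\\
&\ge V(x)-400(G^2+H)/N .
\end{aligned}
$$
Summing over $k$ and dividing by $N\alpha=100\sqrt J$ yields
$$
\frac4N\sum_{k=0}^{N-1}\mathbb EV(x(k))
\le\Big(3+\frac{400}N+\frac{2\sqrt2}{100}\Big)\bar H+\frac{400G^2}N .
$$
The coefficient of $\bar H$ is at most $3.03$. Jensen's inequality and Lemma 3 complete the proof. ∎

### B. Main Results

*Proof of the upper bounds in Theorem 1(a).* We use the binomial bound $\mathbb P[Z\ge b]\le(e\,\mathbb EZ/b)^b\le e^{-b}$, valid when $\mathbb EZ\le b/8$. Since $V\ge0$, an abort rule increases $\mathbb EV(\hat x)$ by at most $G^2/2$ times the probability of aborting.

*Order one.* Put $K_1=\lceil T+\ell\rceil$. Run $nK_1$ steps of stochastic gradient descent, projected onto $\{\|x\|\le G\}$. At each step, a uniformly drawn agent publishes its gradient plus Laplace noise of scale $8K_1$. Abort in advance if some agent is drawn more than $8K_1$ times. This algorithm has order one and aborts with probability at most $ne^{-8K_1}$.

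For a 1-strongly convex objective and unbiased gradients of second moment at most $A$, stepsizes $2/(k+1)$ and linearly weighted averaging give an expected gap of at most $2A/(t+1)$ after $t$ steps [21]. Here $A=4G^2+128pK_1^2$, so
$$
\mathbb EV(\hat x)\le\frac{(8T^2+256K_1^2)p}{nK_1}+\frac{nT^2p}{2}e^{-8K_1}\le C\frac pn(T+\ln n).
$$

*General order.* If $B<C_1\ell$, the order-one bound implies the claim. If $B$ exceeds the range of Section III, we use the largest order in that range, for which $T/\sqrt B\le1$. It remains to treat $B$ within the range.

By (3) and the choice of $K$, the value of $\Gamma$ in epoch $s$ is at most
$$
C\,(0.95)^{-2(S-s)}\,\frac pn\Big(\ell^5+\ell^2\frac T{\sqrt B}\Big).
$$
Since $0.8/0.95^2<1$, iterating Lemma 4 gives, without the abort rule,
$$
\mathbb EV(\hat x)\le0.8^S\,\frac{G^2}2+C\frac pn\Big(\ell^5+\ell^2\frac T{\sqrt B}\Big).
$$
The first term is at most $p/n$. The probability of aborting is at most $nKSe^{-B}$, which adds at most $p/n$ when $C_1$ is large. The claim follows from $\|\hat x-x^*\|^2\le2V(\hat x)$. ∎

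## VI. Limits of Sensitivity Reduction

The hard losses are smoothed maxima of random linear functions, in the spirit of Nemirovski [16]. Their minimizer is close to minus the mean of the slopes, while a gradient shows only one slope. An agent can afford few accurate messages, and these touch few slopes. Its other messages are too noisy to estimate the mean of the remaining slopes.

There are two difficulties. Which slope is active at a query depends on all the slopes, and so carries information. An algorithm may also search for ties, where one gradient averages many slopes. We control both by counting the possible sequences of active slopes.

### A. A Change-of-Measure Lemma

**Lemma 5.** Run an algorithm of order $B$ with the inputs of $\Psi_k$ replaced by history-dependent vectors $v_{k,l}$, or by $v'_{k,l}$. Let $P$ and $Q$ be the resulting transcript laws. If
$$
\sum_k\lambda_k^2\max_l\|v_{k,l}-v'_{k,l}\|^2\le\chi
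$$
on every transcript, then $P(E)\le e^{\chi/2}Q(E)^{1/2}$ for every event $E$.

*Proof.* Shifting one noise coordinate by $\pm s\nu_k$ gives a likelihood ratio $Z\in[e^{-s},e^s]$ with mean one. From $\mathbb E(e^s-Z)(Z-e^{-s})\ge0$ we obtain $\mathbb EZ^2\le2\cosh s-1\le e^{s^2}$.

By independence of the coordinates and Definition 3 with $q=2$, the likelihood ratio of message $k$ has conditional second moment at most $\exp(\lambda_k^2\max_l\|v_{k,l}-v'_{k,l}\|^2)$. The likelihood ratios of the prefixes thus form a $Q$-martingale with second moments at most $e^\chi$. It converges in $L^2$ to $dP/dQ$, and the Cauchy–Schwarz inequality gives the claim. ∎

*Proof of the lower bound in Theorem 1(a).* Let every $g_i(x)=\langle a,x\rangle$, with $a$ uniform in the ball of radius $R_0=\sqrt{p/n}\le G$. Then $x^*=-a$. Compare the run with the run for $a=0$. Since $\sum_k\lambda_k^2\le n$, Lemma 5 applies with $\chi=p$. Averaging over $a$ gives
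$$
\mathbb P\big[\|\hat x+a\|\le R_0/(4e)\big]\le e^{p/2}(4e)^{-p/2}\le1/2 . \qquad ∎
$$

### B. The Hard Instances

Assume the conditions of Theorem 1(b). Set
$$
K_0=\Big\lceil\frac T{\sqrt B}\Big\rceil,\quad M=2K_0B,\quad m=nM,\quad N_0=\lfloor n^2T^2B\rfloor,\quad\sigma=\frac T2,\quad R^2=\frac{\sigma^2p}m .
$$
Since $B\le T^2$, we have $M\le4T\sqrt B$, and therefore
$$
R^2\ge\frac{pT}{16n\sqrt B}. \tag{5}
$$
Let $r=e^{-11}R$ and $\eta=e^{-22}/24$. Draw independent slopes $a_{it}\sim\mathcal N(0,\sigma^2I)$ and independent offsets $o_{it}$ uniform on $[0,\eta R^2]$, for $i\le n$ and $t\le M$. Denote these data by $\omega$. For $0<\gamma\le\eta R^2$, define
$$
g_i(x)=\max_\pi\Big\{\sum_{t=1}^M\pi_t\big(\langle a_{it},x\rangle+o_{it}\big)-\frac\gamma2\|\pi\|^2\Big\},
$$
where $\pi$ ranges over the probability simplex.

The maximizer is the projection of $\big((\langle a_{it},x\rangle+o_{it})/\gamma\big)_t$ onto the simplex, and $\nabla g_i(x)=\sum_t\pi_ta_{it}$. Call $x$ a *tie* for agent $i$ if two of the numbers $\langle a_{it},x\rangle+o_{it}$ differ by less than $\gamma$. At any other point, $\nabla g_i(x)=a_{it}$ for the maximizing index $t$, which we call *active*.

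Let $\bar a$ be the mean of all $m$ slopes, and let $\bar a_U$ be their mean over a set $U$ of pairs $(i,t)$. Call $\omega$ *good* if

- (i) $\|a_{it}\|\le G$ and $\|a_{it}-a_{it'}\|_\infty\ge1/2$ for all $i$ and $t\ne t'$;
- (ii) $\|\bar a_U\|^2\le8R^2$ whenever $|U|=m/2$;
- (iii) $\langle\bar a-a_{it},\bar a\rangle\le\eta R^2$ for all $i,t$.

**Lemma 6.** The data are good with probability at least $0.9$. For good data, Assumption 1 holds with smoothness $1+MG^2/\gamma$, and $\|x^*+\bar a\|\le r/2$.

*Proof.* The squared norm of a centered isotropic Gaussian vector in $\mathbb R^p$ exceeds four times its mean with probability at most $e^{-0.8p}$. Since $\sigma\ge1/2$, a pair of slopes violates (i) with probability at most $0.53^p$.

The vector $\bar a-a_{it}$ is independent of $\bar a$. Given $\|\bar a\|\le2R$, each inequality in (iii) therefore fails with probability at most $e^{-\eta^2p/(8m)}$. The total failure probability is at most
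$$
(m+2^m+1)e^{-0.8p}+m^2\,0.53^p+me^{-\eta^2p/(8m)} .
$$
This is at most $0.1$ when the constant in the condition on $p$ is large.

The gradient bound follows from (i). The smoothness bound follows because projection is nonexpansive. Taking $\pi$ uniform, and using (iii), gives respectively
$$
f(x)\ge\tfrac12\|x+\bar a\|^2-\tfrac12\|\bar a\|^2-\tfrac\gamma2,
\qquad
f(-\bar a)\le-\tfrac12\|\bar a\|^2+2\eta R^2 .
$$
Since $f(x^*)\le f(-\bar a)$, we get $\|x^*+\bar a\|^2\le5\eta R^2\le r^2/4$. ∎

### C. Main Results

*Proof of Theorem 1(b).* Take
$$
\gamma=\frac{\eta R^2e^{-10p}}{N_0M^2}.
$$
Since $G^2=4mR^2$ and $m,N_0\le p$, good instances have smoothness at most $e^{11p}$. Fix an algorithm of order $B$, and let $P_\omega$ be its transcript law.

*Step 1: classifying the messages.* Call message $k$ *faint* if $\lambda_k\le1/(nT^2)$. Call it *precise* if it is not faint and $\lambda_k>1/K_0$. On every transcript, the non-faint messages contain at most $N_0$ query points, counted with repetition. The precise messages contain at most $nK_0B=m/2$.

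Say that a tie *occurs* if some query point of a non-faint message is a tie for its speaker. Define
$$
E_1=\{\text{a tie occurs}\},\qquad
E_2=\{\text{no tie occurs and }\|\hat x+\bar a\|\le r\}.
$$

*Step 2: labels.* A *label* $(W,U)$ consists of a word $W\in\{1,\dots,M\}^{N_0}$ and a set $U$ of $m/2$ pairs $(i,t)$. The number of labels is at most $M^{N_0}2^m\le e^{2p}$.

Number the query points of the non-faint messages consecutively. A non-faint message of agent $i$ *agrees* with the label if, for each of its query points, with number $j$:

- the point is not a tie and has active index $W_j$;
- if the message is precise, then $(i,W_j)\notin U$.

Given $\omega$, agreement is determined by the history before the message is sent. By Step 1, every transcript has a label with which all non-faint messages before the first tie agree.

*Step 3: a reference experiment.* For each label, define a transcript law $Q_{\omega,W,U}$ by changing the gradients given to the algorithm. In a faint message, replace $\nabla f_i(z)$ by $z$. At the $j$-th query point $z$ of the non-faint messages, replace it by
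$$
z+a_{iW_j}-\bar a_U\,\mathbf 1\{(i,W_j)\in U\}.
$$
Let $P'$ be the hybrid law that uses the true gradients until the first non-faint message that does not agree with the label. From that message on, it uses the replacements.

Suppose $\omega$ is good. Given the same history, the inputs under $P'$ and $Q_{\omega,W,U}$ differ by at most $G$ in faint messages. They coincide in precise messages, and differ by at most $\|\bar a_U\|$ in the remaining ones. All shares together sum to at most $n$, so the sum in Lemma 5 is at most
$$
\frac{n}{nT^2}\,G^2+\frac n{K_0}\,8R^2=p+\frac{T^2p}{K_0^2B}\le2p .
$$

For $s=1,2$, consider the part of $E_s$ on which all non-faint messages before the first tie agree with the label. It has the same probability under $P_\omega$ and $P'$. Summing over labels gives, for good $\omega$,
$$
P_\omega(E_s)\le e^p\sum_{W,U}Q_{\omega,W,U}(E_s)^{1/2}. \tag{6}
$$

*Step 4: the reference experiment fails.* Fix a label and draw $\omega$ from its unconditioned law. The law $Q_{\omega,W,U}$ depends only on the slopes outside $U$ and on the differences $a_{it}-\bar a_U$ inside $U$. These are independent of $\bar a_U$ and of the offsets.

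Condition first on all slopes and the transcript. The offsets are still uniform, so a given query point is a tie with probability at most $M^2\gamma/(\eta R^2)$. Hence
$$
\mathbb E_\omega Q_{\omega,W,U}(E_1)\le e^{-10p}.
$$

Next, condition on the transcript and on the variables that determine its law. Then $\bar a$ equals $\bar a_U/2$ plus a constant, so it is Gaussian with covariance $R^2I/(2p)$. A ball of radius $r$ has volume at most $(2\pi er^2/p)^{p/2}$. Multiplying by the maximum of the Gaussian density gives
$$
\mathbb E_\omega Q_{\omega,W,U}(E_2)\le\Big(\frac{2er^2}{R^2}\Big)^{p/2}\le e^{-10p}.
$$

*Step 5: conclusion.* By (6) and Jensen's inequality,
$$
\mathbb P[\omega\text{ is good and }E_s]\le e^p\,e^{2p}\,e^{-5p}=e^{-2p},\qquad s=1,2. \tag{7}
$$
With probability at least $1/2$, the data are therefore good and $\|\hat x+\bar a\|>r$. Lemma 6 then gives $\|\hat x-x^*\|>r/2$. Some good instance thus has mean square error at least $r^2/8$, and (5) completes the proof. ∎

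The exponential condition number was used only to exclude ties. For the design of [1], the noise in the query point already excludes them.

**Corollary 1.** Let $T\ge1$ and $p\ge Cn^2T^2\ell$. Consider any recursion (2) with deterministic $\alpha_k\ge0$ and $\nu_k>0$ such that $\sum_k\delta\alpha_k/\nu_{k+1}\le\epsilon$. In the original units, let
$$
\underline\nu=\min\{\nu_k:\ \delta\alpha_k/\nu_{k+1}>\epsilon/(nT^2)\},
$$
with $\min\emptyset=\infty$. For any output rule, there is a problem satisfying Assumption 1 with
$$
\frac L\mu\le p^5\Big(1+\frac{\delta}{\mu\epsilon\underline\nu}\Big)
\qquad\text{and}\qquad
\mathbb E\|\hat x-x^*\|^2\ge c\,T\,\mathcal R_{\rm avg}.
$$

*Proof.* In normalized units, repeat the preceding proof with $B=1$ and
$$
\gamma=\min\{\eta R^2,\ \underline\nu/(10N_0M^2)\}.
$$
The bound (7) for $E_2$ is unchanged.

For good data, condition on everything before the noise $\xi_i(k)$ is drawn. By (i), the variable $\langle a_{it}-a_{it'},z_i(k)\rangle$ has density at most $1/\nu_k$. The non-faint rounds are deterministic, so a union bound gives
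$$
P_\omega(E_1)\le N_0M^2\gamma/\underline\nu\le0.1 .
$$
Step 5 then goes through. Finally, $M\le4T$ and $N_0\le n^2T^2$, so the condition on $p$ gives $1+MG^2/\gamma\le p^5(1+1/\underline\nu)$. ∎

## VII. Conclusion

For regularized Lipschitz losses in high dimension, we determined up to logarithmic factors the best accuracy of sensitivity-calibrated algorithms that combine $B$ gradients per message. Minimal sensitivity loses a factor of order $T$ relative to private averaging, whatever the update rule and noise schedule. Combining about $T^2$ gradients per message is necessary and sufficient to remove this loss, up to logarithms.

Three questions are not settled here:

(i) the optimal error of unrestricted order-one algorithms at moderate condition numbers, where ties may be reachable;

(ii) the trade-off in low dimension;

(iii) whether the lower bound extends to private randomizers outside Definition 3.

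## Appendix A: Proof of Lemma 1

Let $Y$ have the density before rescaling, and let $s^2$ be its variance. The normalizing constant is at least $\sqrt{2\pi}$. Integrating the exponential tails gives, since $\tau\ge1$,
$$
s^2\le1+\sqrt{\tfrac2\pi}\,e^{-\tau^2/2}\Big(\tau+\frac2\tau+\frac2{\tau^3}\Big)\le4
$$
and
$$
\tfrac12\mathbb E(|Y|-\tau)_+^2\le\sqrt{\tfrac2\pi}\,\frac{e^{-\tau^2/2}}{\tau^3}\le\frac1N .
$$
The log-density of $Y/s$ is therefore $2\tau$-Lipschitz, and
$$
\mathsf h(Y/s)\ge\tfrac12\ln(2\pi)+\tfrac{s^2}2-\ln s-\tfrac1N\ge\tfrac12\ln(2\pi e)-\tfrac1N .
$$
The entropy power inequality [22] gives $\mathsf h(n^{-1/2}\sum_iY_i)\ge\mathsf h(Y_1)$ for independent copies $Y_i$. Rescaling and summing over the $p$ coordinates proves the lemma. ∎

## Appendix B: Proof of Lemma 3

We track the free energy $\mathcal F=\mathbb EH-\theta\,\mathsf h(X)$. All second moments are finite by (4), so all entropies are bounded above. The initial entropy is finite, and the inequalities below keep it finite.

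*Step 1 of the algorithm.* Since $I_k$ and $t_k$ are uniform,
$$
\mathbb E[\langle d_k,\alpha v\rangle\mid X]=f(x+\alpha v)-f(x).
$$
The kinetic energy changes by $-\langle d_k,\alpha v\rangle+\alpha^2\|d_k\|^2/(2J)$. By (4), $\mathbb EH$ therefore increases by at most $4\alpha^2(G^2+\bar H)/J$.

For fixed $I_k=i$ and $t_k=t$, the step is the composition of four maps, applied in this order:
$$
x\leftarrow x+\frac{t\alpha}Ju_0,\qquad
u_0\leftarrow u_0-\alpha\nabla f_i(x),
$$
$$
x\leftarrow x+\frac{(1-t)\alpha^2}J\nabla f_i(x),\qquad
x\leftarrow x+\frac{(1-t)\alpha}Ju_0 .
$$
The first, second and fourth are shears, which preserve volume. The third is a homeomorphism whose inverse is a proximal map, and hence 1-Lipschitz. Preimages under it have no larger volume, so the new density at the image of a point is at most the old density at that point, almost everywhere.

None of the four maps decreases entropy. Neither does averaging over $(I_k,t_k)$, which is independent of $X$. Over the epoch, Step 1 thus increases $\mathcal F$ by at most $4\cdot10^4(G^2+\bar H)/N$.

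*Step 2 of the algorithm.* The change of coordinates
$$
\big(u_j/\sqrt{m_j},\,u_{j+1}\big)\mapsto\big((u_j+u_{j+1})/\sqrt{m_j+1},\,q_j\big)
$$
is orthogonal. Replacing $q_j$ by $\zeta$ changes $\mathbb EH$ by $(p\theta-\mathbb E\|q_j\|^2)/2$. By subadditivity, it changes the entropy by at least $\mathsf h(\zeta)-\mathsf h(q_j)$. Comparison with $\mathcal N(0,\theta I)$ gives
$$
\mathsf h(q_j)\le\frac p2\ln(2\pi\theta)+\frac{\mathbb E\|q_j\|^2}{2\theta}.
$$
With Lemma 1, it follows that $\mathcal F$ increases by at most $p\theta/N$. There are at most $2N$ such updates.

*Step 3 of the algorithm.* Adding independent centered noise increases $\mathbb EH$ by $p\theta/2$ and does not decrease entropy. This happens $K$ times.

*Combining the bounds.* For every $k\le N$,
$$
\mathbb EH(k)\le\mathbb EH(0)+\theta\big[\mathsf h(X(k))-\mathsf h(X(0))\big]+0.004\,\bar H+C\Gamma .
$$
Since $\theta\ge1/n$, we have $Ge^{-\ell}\le\sqrt{p\theta}$. Hence
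$$
\mathbb EH(0)\le V(x_{\rm in})+Ge^{-\ell}\sqrt{p\theta}+\tfrac12(J+2)p\theta\le V(x_{\rm in})+C\ell p\theta .
$$
Let $d=(J+2)p$ be the dimension of $X$. The initial entropy is $\frac d2\ln(2\pi e\theta)-p\ell$. Comparison with $\mathcal N((x^*,0),100\theta I)$ gives
$$
\mathsf h(X(k))\le\frac d2\ln(200\pi\theta)+\frac{\bar H}{100\theta}.
$$
Therefore $\bar H\le V(x_{\rm in})+0.014\,\bar H+C\Gamma$, which proves the lemma. ∎
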